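# Network Surrogates Give Dimension-Free Certificates for Black-Box Monotone Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate model can safely accelerate rare-event simulation only if it has not overlooked part of the rare-event set. For monotone black-box systems, the established check encloses that set using verified safe points, which can take a number of simulator calls exponential in the dimension. We show that a dimension-free check exists when the surrogate is a two-terminal network, which predicts failure when independently failing arcs disconnect a source from a sink. Every such network, with failure probability $\nu$, carries a distribution on its paths under which every monotone event has probability at most $\nu^{1-u}$. Here $u$ is the chance that the event occurs when only a random path is left working.

This inequality yields a confidence interval for the rare-event probability $\mu$ that is valFor general Boolean surrogates with highly reliable components, we show that Lehman's width–length ratio determines the best worst-case certifiable exponent, up to a factor logarithmic in the budget. All costs are counted in simulator calls. Generating the tests requires offline reliability computations that are hard on general graphs.

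## 1. Introduction

Importance sampling (IS) estimates a small probability by concentrating simulation effort where failures are believed to occur. When the system is a black box, this belief comes from a surrogate. If the surrogate misses a failure mode, the estimate can be far too small while its sample variance looks reassuring.

Arief et al. (2021) proposed a remedy for monotone systems, called Deep-PrAE. Each simulated safe point proves that all points below it are safe. Their method adjusts a learned classifier until it flags everything not proved safe in this way, and then estimates the probability of the flagged set. The result is a valid upper bound. However, the bound is only as good as the region proved safe, and in high dimension this region can remain negligible after exponentially many calls.

We ask whether a surrogate can be certified without proving most of the safe region safe. We show that it can, for every surrogate that is a two-terminal network with independently failing arcs. The number of calls needed does not depend on the dimension or on the size of the network.

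### 1.1. Motivation

Safety cases are often built on a fault tree or a reliability block diagram, while the actual system is available only as a simulator. The diagram predicts a failure probability, say $10^{-8}$. An assessor may be willing to assume that harsher inputs never help the system, but not that the diagram is correct.

There are two obvious ways to audit the prediction. Naive Monte Carlo needs about $10^8$ runs. Checking every worst-case scenario that the diagram declares safe needs one run per path, and the number of paths can be exponential. Checking a random sample of these scenarios is cheap, but it is not clear that this proves anything, since the few scenarios that fail might account for nearly all of the failure probability.

Our main theorem rules this out, provided the scenarios are drawn from the right distribution. For a network diagram with independent binary components, 80 passed tests certify a failure probability of at most $2\times10^{-8}$ with 95% confidence, however large the diagram is.

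### 1.2. Overview of the Framework

The framework has three ingredients.

1. **An inequality for networks.** Every network has a path distribution $q$ such that $P(B)\le\nu^{1-q(B)}$ for all monotone events $B$ (Theorem 1). Here $q(B)$ is the fraction of path tests in which $B$ occurs.

2. **Importance sampling with a bound on the missed mass.** IS measures the part of the rare event that the surrogate predicts, and path tests bound the rest. The resulting interval is valid for every monotone system. It is narrow after polylogarithmically many calls if the surrogate is conservative by at most a polylogarithmic factor and the input truncation error is small (Theorem 2).

3. **An obstruction for other surrogates.** The inequality can hold for all component probabilities only if the surrogate has the fractional max-flow min-cut property. A large violation of this property forces exponentially many calls for some input laws, even when the surrogate is exactly right (Theorem 3).

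Section 2 gives the setting, the limitation of hull-based certificates, and related work. Section 3 states the method and its guarantees, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Statistical Challenges in Certifying a Surrogate

### 2.1. Setting and Efficiency Criteria

Let $X\in\mathbb R^d$ have a known law, and let $\mu=P(X\in\mathcal S)$. The measurable set $\mathcal S$ is unknown but *monotone*: if $x\in\mathcal S$ and $x'\ge x$ coordinatewise, then $x'\in\mathcal S$. One *simulator call* reveals whether a chosen point lies in $\mathcal S$.

In the terminology of Arief et al. (2021), an estimator has an *efficiency certificate* if it achieves relative error $\varepsilon$ with probability $1-\delta$ using a number of calls polynomial in $\log(1/\mu)$. Their *relaxed* certificate excludes under-estimation only.

For lower bounds we use a weak requirement.

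**Definition 1 (Valid method).** A randomized, adaptive method that outputs a number $U$ is *valid* if $P(U\ge\mu)\ge3/4$ for every monotone set $\mathcal S$.

A valid method may have any surrogate built into it, including the true set.

### 2.2. Perils of Hull-Based Certification

For nonnegative inputs, the *monotone hull* of a collection of safe points $x$ is the union of the rectangles $[0,x]$. The set whose probability Deep-PrAE estimates always contains the complement of this hull.

**Proposition 1 (Conservativeness of the hull).** Let $X$ be uniform on $[0,1]^{kw}$, with its coordinates divided into $k$ blocks of size $w$. Let $\mathcal S$ be the event that all coordinates of some block exceed $1/2$. Then $2^{-w}\le\mu\le k2^{-w}$, but the complement of the hull of any $n$ safe points has probability at least $1-n2^{-k}$.

Thus no choice of samples or classifier brings the target of the upper-bound estimator below $1/2$ with $2^{k-1}$ or fewer calls. Corollary 1 below certifies $\mu$ from above within a factor of two using $O(w)$ calls.

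### 2.3. Existing Approaches

Bounds based on dominance by simulated points also appear in Bousquet (2012) and, for coherent systems, in Byun et al. (2026). Hinrichs et al. (2011) proved that deterministic integration of monotone functions suffers from the curse of dimensionality. Proposition 1 is a simple instance of the same effect.

Splitting can be adapted to monotone performance functions (Ben Rached et al. 2019), and surrogates can guide IS with concentration-based error bounds (Dietrich et al. 2026). In general, however, the observed IS terms are an unreliable guide to what has been missed (Chatterjee and Diaconis 2018, Ben Gal 2026).

A separate literature approximates the reliability of a *known* network, including all-terminal unreliability (Karger 1999) and two-terminal reliability (Feng et al. 2026). Our question is how far a real system's failure probability can exceed the network's prediction.

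## 3. The Path-Test Framework

### 3.1. Network Surrogates

We first describe the input by independent bits. The value $1$ means "failed" and $0$ means "working".

**Definition 2 (Encoding).** An *encoding* of $X$ consists of:

- independent bits $Z=(Z_1,\dots,Z_m)$, defined jointly with $X$, with $p_e=P(Z_e=1)\in(0,1)$;
- a coordinatewise nondecreasing map $\xi:\{0,1\}^m\to\mathbb R^d$.

Its *truncation error* is $\eta=P(X\not\le\xi(Z))$. We assume that $X$ can be sampled given $Z$.

For independent binary inputs, take $Z=X$, so that $\eta=0$. For independent real inputs, take $Z_i=\mathbb 1(X_i>\tau_i)$. Let $\xi_i(z)$ equal $\tau_i$ when $z_i=0$ and a large value $b_i$ otherwise. Then $\eta\le\sum_iP(X_i>b_i)$, which can be made arbitrarily small without extra calls.

**Definition 3 (Network surrogate).** A *network surrogate* is an encoding together with a finite directed multigraph $G$ with terminals $s\ne t$. Some arcs are labelled by a bit, and each bit labels at most one arc. A labelled arc is usable when its bit works. Unlabelled arcs, called *perfect*, are always usable. Set
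$$
\mathcal N=\{z:\text{no usable path leads from }s\text{ to }t\},\qquad \nu=P(Z\in\mathcal N),\qquad L=\log(1/\nu).
$$
We assume $0<\nu<1$.

Cycles are allowed. An undirected edge $\{v,v'\}$ is represented by a labelled arc between two new vertices, with perfect arcs from $v$ and $v'$ to its tail, and from its head to $v$ and $v'$.

For a path or walk $\pi$, let $z^\pi$ be the state in which the bits on $\pi$ work and **all other bits have failed**. The *test* for an $s$–$t$ path $\pi$ calls the simulator at $\xi(z^\pi)$. It *fails* if this point lies in $\mathcal S$.

The surrogate *covers* $\mathcal S$ if no test fails. Equivalently, $\xi(z)\notin\mathcal S$ whenever $z\notin\mathcal N$. This is what we mean by a conservative surrogate.

### 3.2. Overview and Guarantees

For a distribution $q$ on paths and a set $B\subset\{0,1\}^m$, write $q(B)=q\{\pi:z^\pi\in B\}$.

**Theorem 1 (Path-test inequality).** Every network in Definition 3 has a distribution $q$ on its $s$–$t$ paths, depending only on the network and on $p$, such that
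$$
P(Z\in B)\le\nu^{\,1-q(B)}\qquad\text{for every monotone }B\subset\{0,1\}^m. \tag{1}
$$
If $G$ has $|E|$ arcs, one draw from $q$ requires $O(|E|^2)$ evaluations of disconnection probabilities in subnetworks, and no simulator calls.

Equality holds for $B=\mathcal N$. The event $B$ need not have any relation to the network.

To place (1) among known results, suppose that $B_1,\dots,B_n$ are monotone and that every state outside $\mathcal N$ lies outside at least $k$ of them. Multiplying (1) over these events gives
$$
\prod_{j=1}^nP(Z\in B_j)\le\nu^k. \tag{2}
$$
For $k=1$, this follows from the inequality of Harris (1960) and includes the path bound of Esary and Proschan (1963). For $k\ge2$ it is false for general monotone systems. If $\mathcal N$ is the event that at least two of three bits fail, each with probability $p$, then (2) would assert $p^3\le(3p^2-2p^3)^2$.

In another direction, take $p_e=\exp(-Mw_e)$ and $B=\{z_e=1\}$. Then (1) says that $(L/M)q$ is a flow respecting the capacities $w_e$. Letting $M\to\infty$ recovers the max-flow min-cut theorem (Ford and Fulkerson 1956). Lyons (1992) related percolation probabilities to flows on trees. To our knowledge, (1) and (2) are new.

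The inequality turns the failure rate of the tests into a bound on the mass that the surrogate misses.

**Proposition 2 (Missed mass).** For any network surrogate and any monotone $\mathcal S$, let
$$
f=P(X\in\mathcal S\mid Z\in\mathcal N),\qquad u=q\{\pi:\xi(z^\pi)\in\mathcal S\}.
$$
Then
$$
\nu f\le\mu\le\nu f+\big(\nu^{1-u}-\nu\big)+\eta. \tag{3}
$$

**Corollary 1 (Upper-bound certificate).** Run $n$ independent tests drawn from $q$. Report
$$
U=\nu^{\,1-\log(1/\delta)/n}+\eta
$$
if all pass, and $U=1$ otherwise. Then $P(U\ge\mu)\ge1-\delta$ for every monotone $\mathcal S$. If the surrogate covers $\mathcal S$ and $n\ge L\log(1/\delta)/\log(1+\varepsilon)$, then $U\le(1+\varepsilon)\nu+\eta$.

For a two-sided certificate we also estimate $f$.

> **Algorithm 1 (IS with path tests).**
>
> *Input:* a network surrogate, a budget $n$, and $\delta\in(0,1)$.
>
> 1. Draw $n$ independent copies of $X$ conditional on $Z\in\mathcal N$. Let $\bar f$ be the fraction that lie in $\mathcal S$.
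> 2. Run $n$ independent tests drawn from $q$. Let $\bar u$ be the fraction that fail.
> 3. Put $\kappa=\log(3/\delta)/n$, $\ x^-=x-\sqrt{2\kappa x}$, and $x^+=x+\sqrt{2\kappa x}+2\kappa$.
>
> *Output:* the interval
> $$\Big[\ \nu\bar f^{\,-},\ \ \nu\bar f^{\,+}+\nu^{1-\bar u^+}-\nu+\eta\ \Big].$$

The surrogate may be learned from earlier calls by any procedure.

**Theorem 2 (Two-sided certificate).**

1. For every network surrogate and every monotone $\mathcal S$, the output of Algorithm 1 contains $\mu$ with probability at least $1-\delta$.
2. Let $\mu>0$, $\varepsilon\in(0,1)$ and $\rho=\nu/\mu$. Suppose that the surrogate covers $\mathcal S$, that $\eta\le\varepsilon\mu/4$, and that
$$
n\ge\rho\left(\frac{200}{\varepsilon^2}+\frac{16L}{\varepsilon}\right)\log\frac3\delta .
$$
Then, with probability at least $1-\delta$, the output contains $\mu$ and has width at most $\varepsilon\mu$.

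Under the conditions of part 2, $L\le\log(1/\mu)+\log(4/3)$. Algorithm 1 therefore has the full efficiency certificate whenever $\rho$ is polynomial in $\log(1/\mu)$. The user does not need to verify these conditions. By part 1, a poor surrogate can widen the interval but cannot reduce its coverage.

### 3.3. Generating the Tests

For a set $R$ of vertices, let
$$
F(R)=-\log P(\text{no usable path leads from }R\text{ to }t).
$$
The construction sends a total mass $L=F(\{s\})$ from $s$ to $t$. It keeps an ordered list of vertices, and each entry carries the increase in $F$ obtained by adding it to its predecessors.

At each step we remove an arc that leaves the first entry and insert the head of this arc at a random position in the list. The law of that position is chosen to meet two requirements. Mass must be conserved on average, and the mass sent through the arc must be small enough for (1) to survive the step. Both follow from interpolating one concave function. Appendix A gives the details.

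Three known ideas enter the proof. The submodularity of $F$ is due to van den Berg and Kahn (2001) and van den Berg et al. (2006). The masses on the list are those of the greedy algorithm of Edmonds (1970). The identity (A.3) is a one-sided form of the random-perturbation representation of log-partition functions (Hazan and Jaakkola 2012).

The tests can be generated efficiently whenever the subnetwork probabilities can be computed efficiently. On general graphs their exact computation is #P-hard (Valiant 1979), and approximation is #BIS-hard already for acyclic graphs (Feng and Guo 2023). We make no claim of polynomial computing time in that case.

### 3.4. Optimality and Other Surrogates

The order $L/\varepsilon$ in Corollary 1 cannot be improved in general.

**Proposition 3 (Number of tests).** Let $X=Z$ and $\mathcal S=\mathcal N$, where the network consists of $m$ parallel arcs with equal failure probabilities. Let $0<\varepsilon<L$. A valid method that outputs $U\le(1+\varepsilon)\nu$ on this system with probability at least $3/4$ makes at least $\frac14\min(m,L/\varepsilon)$ calls in expectation.

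Now let $\mathcal N\subset\{0,1\}^m$ be any monotone set other than $\emptyset$ and $\{0,1\}^m$, and keep the notation $\nu=P(Z\in\mathcal N)$. Its *cut sets* $C$ are the minimal sets of bits whose failure causes $\mathcal N$. Its *path sets* $\pi$ are the minimal sets of bits with $z^\pi\notin\mathcal N$. Define the *width–length ratio*
$$
\alpha=\sup_{w,y\ge0,\ w\cdot y>0}\frac{\min_Cw(C)\ \min_\pi y(\pi)}{w\cdot y},
$$
where $w(C)=\sum_{e\in C}w_e$. One has $1\le\alpha\le m$. The condition $\alpha=1$ is the width–length inequality of Lehman (1979), which is equivalent to the fractional max-flow min-cut property.

**Theorem 3 (General Boolean surrogates).** Let $X=Z$ and fix $\zeta\in(0,1)$. Call $p$ *highly reliable* if $\sum_ep_e^\zeta\le1$.

1. If for every $p$ some distribution on path sets satisfies (1), then $\alpha=1$.
2. For every highly reliable $p$, some distribution $q$ on path sets satisfies
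$$
P(Z\in B)\le3\,\nu^{(1-\zeta)(1-q(B))/\alpha}\qquad\text{for every monotone }B.
$$
3. For every $\beta\in(0,1]$ there is a highly reliable $p$ with the following property. A valid method that outputs $U\le\nu^\beta$ with probability at least $3/4$ when $\mathcal S=\mathcal N$ makes at least $\frac14\exp(\beta\alpha/5)$ calls in expectation on that system.

Thus, for a correct surrogate with highly reliable components, a constant number of tests certifies $3\nu^\beta$ with $\beta$ of order $1/\alpha$. In the worst case over such inputs, $n$ calls cannot certify $\nu^\beta$ for any $\beta>5\log(4n)/\alpha$.

## 4. Examples

These examples are analytic; we report no numerical experiments.

### 4.1. Example 1: Fault Trees

A fault tree of AND and OR gates without repeated basic events is a network. An AND gate puts its children in parallel, and an OR gate puts them in series. The system in Proposition 1 consists of $k$ stages in series, each with $w$ parallel arcs. With thresholds $1/2$ and $b_i=1$, it has $\rho=1$, $\eta=0$ and $L\le w\log2$.

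For any network with $\nu=10^{-8}$ and $\eta=0$, Corollary 1 with $\delta=0.05$ gives $\mu\le2\nu$ after 80 passed tests, and $\mu\le1.1\nu$ after 580.

### 4.2. Example 2: Staircases in Two Continuous Inputs

An input may be encoded by several bits. Choose levels $-\infty=\tau_0<\tau_1<\dots<\tau_k<b$, and take independent bits with
$$
P(Z_j=1)=P(X_1>\tau_j\mid X_1>\tau_{j-1})\in(0,1).
$$
The index of the first working bit has the same law as the first $j$ with $X_1\le\tau_j$. Couple these indices to be equal. Let $\xi_1$ be the corresponding level, or $b$ if no bit works. Encode an independent input $X_2$ in the same way, with levels $\tau'_l$ and bits $Z'_l$.

Given any monotone $\widehat{\mathcal S}\subset\mathbb R^2$, form a network with:

- an arc $s\to v_j$ labelled $Z_j$, for each $j$;
- an arc $v'_l\to t$ labelled $Z'_l$, for each $l$;
- a perfect arc $v_j\to v'_l$ whenever $(\tau_j,\tau'_l)\notin\widehat{\mathcal S}$.

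This network works exactly when $(X_1,X_2)$ rounds up to a grid point outside $\widehat{\mathcal S}$. Hence every such two-dimensional staircase is a network surrogate. Staircases on disjoint pairs of independent inputs can in turn replace the arcs of a larger network.

### 4.3. Example 3: An Unknown Network

For undirected networks the surrogate need not be supplied. Coullard and Hellerstein (1996) proved that every binary matroid port function of $d$ variables can be identified exactly with $\mathrm{poly}(d)$ membership queries. Such a function reports whether a set of elements contains, together with one distinguished element, a circuit through that element. Two-terminal connectivity of an undirected graph is the case of a graphic matroid with distinguished edge $st$.

**Corollary 2 (No surrogate supplied).** For $d$ independent binary inputs, there is an algorithm whose interval has coverage at least $1-\delta$ for every monotone system. If the system is an unknown undirected two-terminal network with one input per edge and $0<\mu<1$, the algorithm uses
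$$
\mathrm{poly}(d)+O\big((\varepsilon^{-2}+\varepsilon^{-1}\log(1/\mu))\log(3/\delta)\big)
$$
calls and returns an interval of width at most $\varepsilon\mu$ with probability at least $1-\delta$.

Learning alone gives a correct answer only if the system is a network. The path tests make the answer trustworthy without that assumption.

### 4.4. Example 4: Voting

Suppose that the system fails when at least $k$ of its $m=2k-1$ bits fail. All cut sets and path sets have size $k$, so constant weights give $\alpha\ge k^2/m\ge m/4$. By Theorem 3, for some input laws a valid method needs $\frac14\exp(m/40)$ calls just to certify $\mu\le\sqrt\nu$, even though the surrogate is exact. Some structural restriction on the surrogate is therefore necessary.

## 5. Discussion and Future Work

For network surrogates, a certificate does not require the absence of false negatives to be proved with probability one. It is enough that false negatives are infrequent under one test distribution, which depends only on the surrogate. This removes the dimension from the number of calls and gives a two-sided guarantee.

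The results have several limitations. Monotonicity of the true system is assumed and is not tested. The simulator must accept the extreme points $\xi(z^\pi)$. A narrow interval is guaranteed only for a covering surrogate with moderate $\rho$, and outside Corollary 2 we give no procedure for finding one. In particular, we do not claim that the driving example of Arief et al. (2021) has such a surrogate.

The main open question is the converse of Theorem 3(1): does $\alpha=1$ imply (1) for all $p$? We have proved this only when failure means disconnection. It remains open when failure means the *existence* of a path of failed arcs in a general graph. It would also be useful to find tests that can be generated in polynomial time on all graphs, at a controlled loss in (1).

# Appendix

## A. Proof of the Path-Test Inequality

### A.1. Conditioning on One Arc

Merge into $t$ every vertex that reaches $t$ through perfect arcs, and delete all arcs that leave $t$. Since $\nu>0$, the source is not merged. This operation leaves $\mathcal N$ unchanged. A path in the new graph extends by perfect arcs to a path in the old graph with the same state $z^\pi$. We may therefore assume that **no perfect arc enters $t$**.

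Let $H$ be obtained from $G$ by deleting arcs. For a vertex set $R$ with $t\notin R$, define
$$
F_H(R)=-\log P(\text{no usable path in }H\text{ leads from }R\text{ to }t).
$$
This quantity is finite, is nondecreasing in $R$, and vanishes for $R=\emptyset$. For monotone $B\subset\{0,1\}^m$, define
$$
c(B)=-\log P(Z\in B)\in[0,\infty].
$$

We identify a labelled arc with its bit, and set $p_e=0$ for a perfect arc. Let
$$
g_e(x)=-\log\big(p_e+(1-p_e)\exp(-x)\big),\qquad 0\le x\le\infty.
$$
This function is increasing and concave, with $g_e(0)=0$ and $0\le g_e'\le1$.

Let $e$ be an arc of $H$ with tail in $R$ and head $v$, and put $H'=H-e$. Conditioning on whether $e$ is usable gives
$$
F_H(R)=
\begin{cases}
F_{H'}(R)+\log(1/p_e),&v=t,\\[2pt]
F_{H'}(R)+g_e\big(F_{H'}(R\cup\{v\})-F_{H'}(R)\big),&v\ne t.
\end{cases} \tag{A.1}
$$

For $j\in\{0,1\}$, let $B^j$ be the set of states that lie in $B$ after bit $e$ is reset to $j$. For a perfect arc, put $B^0=B^1=B$. Both sets are monotone, and $B^0\subset B\subset B^1$. For nonempty $B$, the same conditioning gives
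$$
c(B)=c(B^1)+g_e\big(c(B^0)-c(B^1)\big). \tag{A.2}
$$
The proof rests on the fact that the same function $g_e$ appears in (A.1) and (A.2).

The next lemma is the inequality of van den Berg and Kahn (2001) and van den Berg et al. (2006). We include a proof in our notation.

**Lemma A.1.** For vertex sets $A,A'$ not containing $t$,
$$
F_H(A)+F_H(A')\ge F_H(A\cup A')+F_H(A\cap A').
$$
Consequently, for $v\neq t$, the increment $F_H(R\cup\{v\})-F_H(R)$ is nonincreasing in $R$.

*Proof.* We use induction on the number of arcs.

Suppose first that no arc has its tail in $A\cap A'$. Then $F_H(A\cap A')=0$. The claim is then Harris's inequality, which states that two monotone events of independent bits are nonnegatively correlated.

Otherwise choose such an arc $e$, with head $v$, and put $H'=H-e$. Formula (A.1) applies to all four sets. If $v=t$, it adds the same constant to each term, and the induction hypothesis finishes the proof.

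If $v\ne t$, let $Y\in[0,\infty]$ be a random variable with $P(Y>x)=g_e'(x)$. Then
$$
g_e(x)=E\min(x,Y). \tag{A.3}
$$
Write $V_0=\emptyset$ and $V_1=\{v\}$. For each of the four sets $R$, we have $F_H(R)=E\,\phi_Y(R)$, where
$$
\phi_y(R)=\min_{j\in\{0,1\}}\big\{F_{H'}(R\cup V_j)+(1-j)y\big\}
$$
and $0\cdot\infty=0$. Fix $y$, and let $j,j'$ attain the minima for $A,A'$. The induction hypothesis and monotonicity give
$$
F_{H'}(A\cup V_j)+F_{H'}(A'\cup V_{j'})\ge F_{H'}\big(A\cup A'\cup V_{\max(j,j')}\big)+F_{H'}\big((A\cap A')\cup V_{\min(j,j')}\big).
$$
Since $j+j'=\max(j,j')+\min(j,j')$, the function $\phi_y$ satisfies the claimed inequality. Taking expectations proves it for $F_H$.

For the last assertion, let $R\subset R'$ and take $A=R\cup\{v\}$ and $A'=R'$. Then use $A\cap A'\supset R$. ∎

### A.2. The Inductive Construction

**Lemma A.2.** Let $a_1,\dots,a_k$ be a list of vertices other than $t$, with repetitions allowed, and let $R_j=\{a_1,\dots,a_j\}$. There are finite measures $Q_1,\dots,Q_k$, with $Q_j$ supported on walks in $H$ from $a_j$ to $t$, such that:

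(i) $|Q_1|+\dots+|Q_j|=F_H(R_j)$ for every $j$, where $|Q|$ denotes total mass;

(ii) $\sum_{j=1}^kQ_j\{\pi:z^\pi\notin B\}\le c(B)$ for every monotone $B$.

*Proof.* We use induction on the number of arcs and, for a fixed number of arcs, on $k$. The case $k=0$ is trivial. In proving (ii) we may assume $B\neq\emptyset$.

**Case 1: no arc leaves $a_1$.** Adding $a_1$ to a set does not change $F_H$. Take $Q_1=0$ and use the measures for the list $a_2,\dots,a_k$.

In the remaining cases, choose an arc $e$ from $a_1$ to some vertex $v$. Write $H'=H-e$ and $F'=F_{H'}$. For a walk $\pi$ in $H'$, let $e\pi$ denote $\pi$ prefixed by $e$, when $\pi$ starts at $v$. Since $\pi$ does not use $e$,
$$
z^\pi\in B\iff z^\pi\in B^1,\qquad z^{e\pi}\in B\iff z^\pi\in B^0. \tag{A.4}
$$

**Case 2: $v=t$.** The arc $e$ is labelled. Take the measures for $H'$ and the same list. Add to $Q_1$ an atom of mass $\log(1/p_e)$ at the one-arc walk $e$. Property (i) follows from (A.1).

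By (A.4) and the induction hypothesis, the old walks contribute at most $c(B^1)\le c(B)$ to the sum in (ii). The new atom contributes only if $z^e\notin B$. In that case $B\subset\{z_e=1\}$, because $z^e$ is the largest state in which bit $e$ works. Hence $c(B)=c(B^1)+\log(1/p_e)$, and (ii) holds.

**Case 3: $v\ne t$.** Define
$$
\Delta_j=F'(R_j\cup\{v\})-F'(R_j)\quad(1\le j\le k),\qquad\Delta_{k+1}=0.
$$
By Lemma A.1, $\Delta_1\ge\dots\ge\Delta_{k+1}$.

*The insertion position.* For $j\le k$, let $\sigma_j$ be the slope of the chord of $g_e$ over $[\Delta_{j+1},\Delta_j]$. If this interval is a point, set $\sigma_j=g_e'(\Delta_j)$. Concavity gives $0\le\sigma_1\le\dots\le\sigma_k\le1$. There is therefore a random index $I\in\{1,\dots,k+1\}$ with $P(I\le j)=\sigma_j$ for $j\le k$.

Put $h(x)=E\min(x,\Delta_I)$. This function vanishes at $0$, has slope $\sigma_j$ on $(\Delta_{j+1},\Delta_j)$, and is constant beyond $\Delta_1$. It thus interpolates the increasing concave function $g_e$, so
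$$
h(\Delta_j)=g_e(\Delta_j)\ \text{ for all }j,\qquad h(x)\le g_e(x)\ \text{ for all }x\in[0,\infty]. \tag{A.5}
$$

*The measures.* For $i\le k$, apply the induction hypothesis to $H'$ and the list
$$
a_1,\dots,a_i,\ v,\ a_{i+1},\dots,a_k.
$$
Call the measures of the old entries $Q^i_1,\dots,Q^i_k$, and call the measure of the inserted entry $Q^i_*$. For $i=k+1$, apply it to $H'$ and the original list, and set $Q^{k+1}_*=0$. By (i) for these lists, $|Q^i_*|=\Delta_i$ in all cases.

Let $eQ^i_*$ be the image of $Q^i_*$ under $\pi\mapsto e\pi$. Define
$$
Q_1=E\big[Q^I_1+eQ^I_*\big],\qquad Q_j=E\big[Q^I_j\big]\quad(2\le j\le k). \tag{A.6}
$$

*Proof of (i).* The quantity $|Q^i_*|+\sum_{l\le j}|Q^i_l|$ equals $F'(R_j)+\Delta_i$ if $j\le i$. It equals $F'(R_j\cup\{v\})=F'(R_j)+\Delta_j$ if $j>i$. Since the $\Delta$'s are nonincreasing, in both cases it equals $F'(R_j)+\min(\Delta_i,\Delta_j)$. Averaging over $I$ and using (A.5) and (A.1),
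$$
\sum_{l\le j}|Q_l|=F'(R_j)+h(\Delta_j)=F'(R_j)+g_e(\Delta_j)=F_H(R_j).
$$

*Proof of (ii).* By (A.4), the left side of (ii) equals $E[D_I]$, where
$$
D_i=\sum_{j=1}^kQ^i_j\{\pi:z^\pi\notin B^1\}+Q^i_*\{\pi:z^\pi\notin B^0\}.
$$
We bound $D_i$ in two ways.

- Since $B^0\subset B^1$, replacing $B^1$ by $B^0$ can only increase $D_i$. The induction hypothesis for $B^0$ gives $D_i\le c(B^0)$.
- The first sum is at most $c(B^1)$ by the induction hypothesis for $B^1$, and the last term is at most $\Delta_i$. Hence $D_i\le c(B^1)+\Delta_i$.

Combining these bounds with (A.5) and (A.2),
$$
E[D_I]\le c(B^1)+h\big(c(B^0)-c(B^1)\big)\le c(B^1)+g_e\big(c(B^0)-c(B^1)\big)=c(B).
$$
This completes the induction. ∎

### A.3. Proof of Theorem 1

Apply Lemma A.2 to $G$ and the one-entry list $s$. The measure $Q_1$ has mass $L$. For $q=Q_1/L$, property (ii) reads
$$
L\,(1-q(B))\le-\log P(Z\in B),
$$
which is (1). Now replace each walk by an $s$–$t$ path contained in it. This can only increase $z^\pi$, and hence $q(B)$, so (1) is preserved.

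To sample from $q$, follow the recursion. In each case of the proof, the required measure is a finite sum of components. Each component is a single atom or a measure for a smaller instance, possibly prefixed by $e$. Choose a component with probability proportional to its mass, and continue with it.

By (i), these masses and the law of $I$ are determined by the $2k$ values $F'(R_j)$ and $F'(R_j\cup\{v\})$. At most $|E|$ arcs are removed, and the list never has more than $|E|+1$ entries. Case 1 needs no evaluation. The total is therefore $O(|E|^2)$ evaluations. ∎

## B. Proofs for the Certificates

*Proof of Proposition 2.* We have
$$
\mu=\nu f+P(X\in\mathcal S,\ Z\notin\mathcal N),
$$
which gives the lower bound. The set $B=\mathcal N\cup\{z:\xi(z)\in\mathcal S\}$ is monotone. Since no state $z^\pi$ lies in $\mathcal N$, we have $q(B)=u$. If $X\in\mathcal S$ and $X\le\xi(Z)$, then $Z\in B$. By Theorem 1,
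$$
P(X\in\mathcal S,\ Z\notin\mathcal N)\le P(Z\in B)-\nu+\eta\le\nu^{1-u}-\nu+\eta. \qquad∎
$$

*Proof of Corollary 1.* Since $f\le1$, inequality (3) gives $\mu\le\nu^{1-u}+\eta$. If $u\le\log(1/\delta)/n$, both possible outputs are at least $\mu$. Otherwise all tests pass with probability $(1-u)^n\le\delta$. If the surrogate covers $\mathcal S$, all tests pass, and the last assertion follows by substituting the bound on $n$. ∎

*Proof of Theorem 2.* Let $\bar x$ be the mean of $n$ independent Bernoulli$(x)$ variables. The binary relative entropy satisfies
$$
\mathrm{kl}(a,x)\ge\frac{(a-x)^2}{2\max(a,x)}.
$$
If $x<\bar x^-$, then $\bar x>x$ and $(\bar x-x)^2>2\kappa\bar x$. If $x>\bar x^+$, then $\bar x<x$ and $(x-\bar x)^2>2\kappa x$. In either case $\mathrm{kl}(\bar x,x)>\kappa$. By the Chernoff bound, each of these two events has probability at most $\exp(-n\kappa)=\delta/3$.

With probability at least $1-\delta$, we therefore have
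$$
\bar f^{\,-}\le f\le\bar f^{\,+}\qquad\text{and}\qquad u\le\bar u^+.
$$
On this event, (3) proves part 1.

For part 2, work on the same event and put $f_0=\mu/\nu$, so that $f\le f_0$. Covering gives $u=\bar u=0$. Hence $\mu\le\nu+\eta\le\nu+\mu/4$, and $f_0\le4/3$. The assumption on $n$ gives
$$
\kappa\le\varepsilon^2f_0/200,\qquad\kappa L\le\varepsilon f_0/16.
$$
From $\bar f^{\,-}\le f_0$ we obtain $\bar f\le f_0+\frac1{10}\sqrt{f_0\bar f}$, so $\bar f\le2f_0$. Also $\bar u^+=2\kappa$ and $2\kappa L\le1/6$, so $\exp(2\kappa L)-1\le4\kappa L$. The width of the interval, divided by $\nu$, is thus
$$
2\sqrt{2\kappa\bar f}+2\kappa+\big(\exp(2\kappa L)-1\big)+\frac\eta\nu\le(0.29+0.01+0.25+0.25)\,\varepsilon f_0<\varepsilon f_0. \qquad∎
$$

*Proof of Corollary 2.* Run the Coullard–Hellerstein algorithm, and stop it if it exceeds its polynomial bound. Check offline whether its output is the structure function of an undirected two-terminal network with $0<\nu<1$. If not, return $[0,1]$. If so, run Algorithm 1 with that network, $Z=X$, and
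$$
n=\big\lceil(200\varepsilon^{-2}+16L\varepsilon^{-1})\log(3/\delta)\big\rceil.
$$
Coverage follows from Theorem 2(1), conditionally on the learned network. If the system is an undirected network, it is learned exactly. Then $\rho=1$ and $\eta=0$, and Theorem 2(2) applies. ∎

## C. Proofs for Conservativeness and Optimality

*Proof of Proposition 1.* Each block fails with probability $2^{-w}$, which gives the bounds on $\mu$. A safe point has a coordinate at most $1/2$ in each block, so its rectangle has volume at most $2^{-k}$. The union bound completes the proof. ∎

The lower bounds use a standard coupling argument.

**Lemma C.1.** Let $\mathcal S'\supset\mathcal S$ be a random monotone set, each realization of which has probability greater than $b$ under the law of $X$. Suppose that each fixed $x\notin\mathcal S$ belongs to $\mathcal S'$ with probability at most $\gamma$. A valid method that outputs $U\le b$ on $\mathcal S$ with probability at least $3/4$ makes at least $1/(2\gamma)$ calls on $\mathcal S$ in expectation.

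*Proof.* Run the method on $\mathcal S$ and on $\mathcal S'$ with the same internal randomness, independent of $\mathcal S'$. By validity, the second run outputs $U\le b$ with probability at most $1/4$. The runs therefore differ with probability at least $1/2$.

They can differ only if a query of the first run lies in $\mathcal S'\setminus\mathcal S$. Those queries are independent of $\mathcal S'$. The probability of this event is thus at most $\gamma$ times their expected number. ∎

*Proof of Proposition 3.* Let $D$ be a uniformly random set of $\lfloor m\varepsilon/L\rfloor+1$ bits, and let $\mathcal S'$ be the event that all bits outside $D$ fail. Its probability is
$$
\nu\exp(L|D|/m)>(1+\varepsilon)\nu.
$$
A safe state has a working bit, and it lies in $\mathcal S'$ only if that bit belongs to $D$. Apply Lemma C.1 with $\gamma=|D|/m\le2\max(\varepsilon/L,\,1/m)$. ∎

*Proof of Theorem 3.* A set of bits meets every cut set exactly when it contains a path set.

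We first check that $1\le\alpha\le m$. For strictly positive $w$, take $y$ to be the indicator of a cut set of minimum weight. This gives $\alpha\ge1$. Conversely, normalize both minima in the definition of $\alpha$ to $1$. The set $\{e:w_e\ge1/m\}$ meets every cut set, so it contains a path set. Hence $w\cdot y\ge1/m$, and $\alpha\le m$.

Write $W=\min_Cw(C)$. If $p_e=\exp(-Mw_e)$, then
$$
\exp(-MW)\le\nu\le2^m\exp(-MW). \tag{C.1}
$$

**Part 1.** Fix strictly positive $w$ and nonnegative $y$, and take $p_e=\exp(-Mw_e)$. Applying (1) to $B=\{z_e=1\}$ gives $q\{\pi:e\in\pi\}\le Mw_e/L$. Therefore
$$
\min_\pi y(\pi)\le\sum_ey_e\,q\{\pi:e\in\pi\}\le\frac ML\,w\cdot y.
$$
By (C.1), $L/M\to W$ as $M\to\infty$. Hence $W\min_\pi y(\pi)\le w\cdot y$. This extends to all $w\ge0$ by continuity, so $\alpha=1$.

**Part 2.** Set $w_e=\log(1/p_e)$, so that $W\ge L$ by (C.1). For every nonzero $y\ge0$, some path set satisfies $y(\pi)\le\alpha\,w\cdot y/W$. By the minimax theorem, there is a distribution $q$ on path sets with
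$$
q\{\pi:e\in\pi\}\le\alpha w_e/W\qquad\text{for all }e.
$$
Let $A$ be a minimal set of bits whose failure causes $B$. If $z^\pi\notin B$, then $\pi$ meets $A$. Thus $1-q(B)\le\alpha w(A)/W$, and so
$$
\exp(-w(A))\le\nu^{(1-q(B))/\alpha}.
$$
Summing over these minimal sets,
$$
P(Z\in B)\le\sum_A\exp(-w(A))\le\nu^{(1-\zeta)(1-q(B))/\alpha}\sum_A\exp(-\zeta w(A)).
$$
The last sum is at most $\prod_e(1+p_e^\zeta)\le\exp(1)<3$.

**Part 3.** Normalize a nearly optimal pair in the definition of $\alpha$, and add a small constant to each coordinate of $w$. This gives strictly positive $w$ and nonnegative $y$ with
$$
W\ge1,\qquad\min_\pi y(\pi)\ge1,\qquad w\cdot y\le\frac5{4\alpha}.
$$
Take $p_e=\exp(-Mw_e)$, with $M>2m\log2$ large enough that $p$ is highly reliable.

Put $\theta=\beta\alpha/5$. Form a random set $A$ by including each bit $e$ independently with probability $1-\exp(-\theta y_e)$. Then $E[w(A)]\le\theta\,w\cdot y\le\beta/4$. By Markov's inequality, $w(A)\le\beta/2$ with probability at least $1/2$. Condition on this event, and set
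$$
\mathcal S'=\mathcal N\cup\{z:\text{all bits of }A\text{ fail}\}.
$$
By (C.1) and the choice of $M$, every realization of $\mathcal S'$ has probability at least $\exp(-M\beta/2)>\nu^\beta$.

The working bits of a state outside $\mathcal N$ contain a path set $\pi$. Such a state lies in $\mathcal S'$ only if $A\cap\pi=\emptyset$. After the conditioning, this has probability at most
$$
2\exp(-\theta y(\pi))\le2\exp(-\theta).
$$
Lemma C.1 now gives the lower bound $\frac14\exp(\beta\alpha/5)$. ∎
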